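# Discovering Hidden Variables in Networks with Unknown Gates using Quartet Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The quartet method learns a noisy-or network by discovering hidden variables and subtracting them off. It needs every observed variable to be exactly a noisy-or of its parents, which fails as soon as a symptom can go unrecorded. We ask which gates can be subtracted off, and whether the learner has to know them. The subtractable monotone gates form a family with one interaction parameter, containing noisy-or, additive and noisy-and gates and their misreported versions. We give an algorithm that learns every quartet-learnable, rank-testable network of such gates, with a different unknown gate at each observed variable. Its time and sample complexity are polynomial at any fixed depth. In particular, noisy-or networks can be learned together with unknown false-negative rates. For arbitrary monotone gates, we show that quartet-learnable structures need not be identifiable, even generically.

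## 1 Introduction

We consider bipartite Bayesian networks in which hidden causes, such as diseases, produce observed effects, such as symptoms. Jernite, Halpern & Sontag (2013) showed how to learn a large class of these networks when each symptom is a noisy-or of its causes. Their algorithm finds a latent variable with a rank test on four of its children, finds the other children with a conditional point-wise mutual information (CPMI) test, subtracts the variable off, and repeats.

The rank test makes no use of the noisy-or form. The other two steps depend on it, because they need the causes to remain independent given that a symptom is off. This property is fragile. False positives in the data are absorbed by the leak probabilities, but false negatives are not: a symptom missing from a record may have been present.

This suggests a question. *For which gates is subtracting off possible, and can it be done without knowing which gate each symptom uses?* We show that the subtractable monotone gates are those in which a single number $\lambda$ governs all interactions between causes (Theorem 1). Our main result is that these numbers need not be known (Theorem 2). We learn the same class of graphs as in the noisy-or case, and we recover $\lambda$ at every symptom with at least two causes. Some restriction on the gates is necessary, since one arbitrary monotone gate can make the graph non-identifiable (Proposition 1).

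Two techniques replace the CPMI test. The first is a *tilted quartet test*. We reweight the data by an affine function of a fifth variable and look for a nontrivial reweighting under which the quartet is again singly coupled. When the test is informative, it has one admissible solution, which for an under-reported symptom amounts to conditioning on its true absence. When it is uninformative, three members of the quartet are clean proxies for the latent variable. The second technique uses these proxies to read the gate from conditional covariances.

**Related work.** The closest work is Jernite *et al.* (2013), from which we take quartet-learnability, the rank test and the outline of the algorithm. Subtracting off is due to Halpern & Sontag (2013). Jernite *et al.* suggest that their method might extend beyond noisy-or when no subtraction is needed, and Proposition 1 limits that suggestion. Kearns & Mansour (1998) and Arora *et al.* (2017) give guarantees under other assumptions, but also require exact noisy-or gates. Anandkumar *et al.* (2013) treat linear models on expanding graphs.

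For unrestricted gates, Gu (2025) proves identifiability from two pure children per latent variable, and Lee & Gu (2025) weaken this to a double triangular condition. These results allow dependent latent variables, which we do not. However, they need at least twice as many observed as latent variables. A quartet-learnable network on $m$ observed variables can have $m(m-1)/12$ latent variables and no pure children: take the lines of an affine space over $\mathbb F_4$. Lin & Xu (2026) study identifiability of Boolean factor models, including noisy variants with unknown item parameters.

The gates in Theorem 1 are, up to normalization, the $\lambda$-measures of Sugeno (1974), and the last step of its proof is the argument behind Keeney's (1974) multiplicative utility theorem. Recovering latent moments from noisy proxies is also a known idea (Kuroki & Pearl, 2014; Halpern *et al.*, 2015). Our contribution is the algorithm for unknown gates and its analysis.

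**Background.** Latent variables (capital letters) are independent and binary, with priors $p_X\in(0,1)$. The $m$ observed variables (lower case letters) are binary and are independent given the set $J$ of latent variables that are on. The *gate* of $x$ is the function $\theta_x(J)=P(x=1\mid J)$, which depends only on the parents of $x$. A gate is *monotone* if switching on a parent always strictly increases it. The moment tensor of a set $S$ is $M_S=\mathbb E\bigotimes_{x\in S}(1,x)^T$.

A set is *singly coupled* by $X$ if $X$ is a parent of all its members and no other latent variable is a parent of two of them. To *delete* a latent variable is to fix it at $0$. Let $\mathcal G_0$ be the network, and obtain $\mathcal G_{r+1}$ from $\mathcal G_r$ by deleting every latent variable that has a singly coupled quartet in $\mathcal G_r$. The network is *quartet-learnable at depth $D$* if $\mathcal G_{D+1}$ has no latent variables.

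**Singly coupled triplets.** For a fixed latent variable $X$, write $p=p_X$, $\mu_x(i)=\mathbb E[x\mid X=i]$ and $I_x=\mu_x(1)-\mu_x(0)$. If $X$ singly couples $a,b,c$, their central moments are $C_{ab}=p(1-p)I_aI_b$ and $C_{abc}=p(1-p)(1-2p)I_aI_bI_c$. For monotone gates this gives the classical solution (Lazarsfeld, 1950)

$$p=\frac12-\frac{C_{abc}}{2\sqrt{C_{abc}^2+4C_{ab}C_{ac}C_{bc}}},\qquad I_a=\sqrt{\frac{C_{ab}C_{ac}}{p(1-p)C_{bc}}},\qquad \mu_a(0)=\mathbb Ea-pI_a. \tag{1}$$

## 2 Structure learning

Singly coupled quartets and monotonicity alone do not determine the graph.

**Proposition 1.** *There is a graph of depth $0$ with 20 latent and 16 observed variables such that, for almost all noisy-or parameters and any latent variable $X$, the following holds. Add a 17th observed variable $x$. For a nonempty open set of monotone gates for $x$ with all 20 parents, the same observed distribution arises from a monotone gate whose parents are the 19 latent variables other than $X$. For almost every such gate, both networks are rank-testable in the sense of Definition 3.*

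The proof is in Section D of the supplementary material. We therefore begin by determining the gates for which subtraction is possible.

### 2.1 Gates that can be subtracted off

Subtraction has to work while other latent variables are still unknown. We ask only that it work for the mean of one symptom.

**Definition 1.** *The gate of $x$ is subtractable if, for each parent $X$ and prior $p_X$, there is a function $\Phi$ such that $P(x=1\mid X=0)=\Phi(P(x=1))$ for all priors of the other parents.*

The function $\Phi$ may be nonlinear and may depend on the whole gate.

**Definition 2.** *A $\lambda$-gate has a baseline $\nu_x$, an interaction parameter $\lambda_x\in\mathbb R$, and effects $g_{U,x}$ that are positive for parents and zero otherwise, with $f_{U,x}:=1-\lambda_xg_{U,x}>0$. It is given by*

$$\theta_x(J)=\nu_x+\frac{1-F_x(J)}{\lambda_x},\qquad F_x(J)=\prod_{U\in J}f_{U,x},$$

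*which for $\lambda_x=0$ means $\theta_x(J)=\nu_x+\sum_{U\in J}g_{U,x}$.*

The value $\lambda_x=1/(1-\nu_x)$ gives noisy-or, larger values give under-reported noisy-or, and $\lambda_x=-1/\nu_x$ gives noisy-and. If $x$ has at most one parent in the network under consideration, $\lambda_x$ has no effect on the gate, and **we set it to $0$**.

**Theorem 1.** *A monotone gate is subtractable if and only if it is a $\lambda$-gate.*

The proof is in Section A. In a $\lambda$-gate, switching on $U$ applies to $\theta_x$ the affine map

$$A_{U,x}(s)=s+g_{U,x}\big(1-\lambda_x(s-\nu_x)\big),$$

whose slope is $f_{U,x}$. We identify this map with the lower triangular matrix taking $(1,s)^T$ to $(1,A_{U,x}(s))^T$.

**Lemma 1.** *Let $M'_S$ be the moment tensor after deleting a set $\mathcal L$ of latent variables. Then $M_S=BM'_S$ for the invertible matrix*

$$B=\prod_{X\in\mathcal L}\Big((1-p_X)\,\mathrm{Id}+p_X\bigotimes_{x\in S}A_{X,x}\Big).$$

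The identity follows by conditioning on the states of $\mathcal L$, and each factor is triangular with positive diagonal. So to subtract $X$ off, we need its prior and the maps $A_{X,x}$.

### 2.2 Finding singly coupled quartets

A quartet is a *candidate* if each of its six pairs shares a parent, or equivalently has positive covariance (Lemma 4). Its moment tensor has three $4\times4$ unfoldings, one for each split into two pairs. If the quartet is singly coupled, all three have rank at most two.

**Definition 3.** *A network is $\zeta$-rank-testable if, in each $\mathcal G_r$, every candidate that is not singly coupled has an unfolding whose third singular value is at least $\zeta$.*

This adapts the assumption of Jernite *et al.* We use singular values, and we include candidates with no parent common to all four members. For any graph and any $\nu,\lambda$, almost all priors and effects satisfy the definition for some $\zeta>0$ (Section B). The *rank test* accepts a candidate if all three third singular values are below $\zeta/2$.

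### 2.3 Extending latent variables

Let $Q=\{a,b,c,d\}$ be singly coupled by $X$. Eq. 1 gives $p$ and the standardized variables $\psi_a=(a-\mu_a(0))/I_a$, which satisfy $\mathbb E[\psi_a\mid X]=X$. Write

$$\gamma_x=\mathrm{Cov}(X,x),\qquad \Gamma_i(v,x)=\mathrm{Cov}(v,x\mid X=i)\quad(v\ne x).$$

Then $x$ is a child of $X$ exactly when $\gamma_x>0$, and

$$\mu_x(0)=\mathbb Ex-\frac{\gamma_x}{1-p},\quad \mu_x(1)=\mathbb Ex+\frac{\gamma_x}{p},\quad A_{X,x}(s)=\mu_x(1)+f_{X,x}\big(s-\mu_x(0)\big). \tag{2}$$

It remains to find $\gamma_x$ and $f_{X,x}$. Say that $a\in Q$ is *linked* to $x$ if $a=x$ or they share a parent other than $X$. Call $x$ *tangled* if it is linked to at least two members of $Q$, and *loose* otherwise. Members of $Q$ are loose.

**Tilting.** For a function $h$ of the variables other than $x$, define

$$\mathbb E_t[h]=\mathbb E[h]+t\,\mathrm{Cov}(x,h),\qquad y_x=-\lambda_x/\mathbb EF_x .$$

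Since $1+y_x(\theta_x-\mathbb E\theta_x)=F_x/\mathbb EF_x$ is a product over the latent variables, $\mathbb E_{y_x}$ is the expectation in a network with the same gates and different priors. Marking its quantities with primes, we have

$$p'=p+y_x\gamma_x=\frac{pf_{X,x}}{1-p+pf_{X,x}}. \tag{3}$$

Given $X=0$, the weight $F_x/\mathbb EF_x$ has mean $1/(1-p+pf_{X,x})$. Hence, for $v\ne x$ and $\Delta_{v,x}=(1-p+pf_{X,x})\Gamma_0(v,x)$,

$$\mu'_v(0)=\mu_v(0)+y_x\Delta_{v,x},\qquad \mu'_v(1)=\mu_v(1)+y_xf_{X,v}\Delta_{v,x}. \tag{4}$$

The second identity follows from the first by applying $A_{X,v}$.

**Tilted quartet test.** We do not know $y_x$, but for $x\notin Q$ the moments of order at most five give the whole line of tensors

$$T(t)_S=\mathbb E_t\prod_{a\in S}\psi_a\qquad(S\subseteq Q).$$

Let $K_{ab}(t)=T(t)_{ab}-T(t)_aT(t)_b$. The $3\times3$ minors of the three unfoldings of $T(t)$ vanish at $t=0$. Dividing them by $t$ gives polynomials $R_1,\dots,R_{48}$ of degree at most two.

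**Lemma 2.** *Let $x\notin Q$. If $x$ is loose, every $R_j$ is identically zero. If $x$ is tangled, then $R_j(t)=(y_x-t)\ell_j(t)$, where the affine functions $\ell_j$ have no common zero at which all six $K_{ab}$ are positive. All six are positive at $y_x$.*

The proof is in Section C, and it holds for all parameter values. So we can tell whether $x$ is tangled, and if it is, $y_x$ is the only common root of the $R_j$ with positive covariances. The sign condition matters, because the $R_j$ can have a second common root.

**Tangled variables.** Applying Eq. 1 to $T(y_x)$ gives $p'$. For a quantity $\phi(t)$ computed from the moments $\mathbb E_t$, put $\nabla\phi=(\phi(y_x)-\phi(0))/y_x$, read as a derivative when $y_x=0$. By Eq. 3,

$$f_{X,x}=\frac{p'(1-p)}{p(1-p')},\qquad \gamma_x=\nabla p. \tag{5}$$

Here and below, identities at $y_x=0$ follow by continuity in $\lambda_x$. Section E evaluates $\nabla$ without dividing by $y_x$.

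**Loose variables.** Let $v$ be loose. For $a\in Q\setminus\{v\}$,

$$\mathrm{Cov}(\psi_a,v)=\gamma_v+\big((1-p)\Gamma_0(a,v)+p\Gamma_1(a,v)\big)/I_a. \tag{6}$$

The last term is zero if $a$ is not linked to $v$ and positive otherwise. So the minimum over $a$ is $\gamma_v$, and the minimizers are the unlinked members. If $\gamma_v>0$, we obtain the slope from the first of the following rules that applies.

1. *Some tangled $x$ has $\Delta_{v,x}>0$.* Tilting by $x$ does not change the graph, so Eqs. 1, 2 and 6 also compute $\mu'_v(0)$ and $\mu'_v(1)$. By Eq. 4, $\Delta_{v,x}=\nabla\mu_v(0)$, which lets us check the condition, and $f_{X,v}=\nabla\mu_v(1)/\nabla\mu_v(0)$.

2. *There are two other loose variables $u,w$ with $\Gamma_0>0$ on all three pairs of $\{u,v,w\}$.* Any two loose variables $u,v$ have a member $a$ linked to neither. Then $\mathbb E[Xuv]=\mathbb E[\psi_auv]$, so $\Gamma_0(u,v)$ and $\Gamma_1(u,v)$ are known. Since switching on $X$ acts affinely, their ratio $H_{uv}=\Gamma_1(u,v)/\Gamma_0(u,v)$ equals $f_{X,u}f_{X,v}$. Hence $f_{X,v}=\sqrt{H_{uv}H_{vw}/H_{uw}}$.

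3. *Otherwise,* set $f_{X,v}=1$.

Suppose that every latent variable has at least three children. If $v$ has a parent $Y\ne X$, then either $Y$ has a tangled child and rule 1 applies, or it has two other loose children and rule 2 applies. So rule 3 is reached only when $X$ is the sole parent of $v$, where it agrees with our convention. This proves the following.

**Lemma 3.** *If every latent variable has at least three children, EXTEND recovers $p_X$, the children of $X$ and all maps $A_{X,x}$ from the exact moments of order at most five.*

> **Algorithm 1** LEARN
> 1. Estimate all moments of order at most five.
> 2. Set $\mathcal L=\emptyset$. For each quartet $Q$ that passes the rank test and is not contained in the children of a member of $\mathcal L$, add EXTEND($Q$) to $\mathcal L$.
> 3. If $\mathcal L\neq\emptyset$, record it, subtract it off (Lemma 1), and return to step 2.
> 4. Let $\nu_x$ be the remaining mean of $x$, and $g_{X,x}=A_{X,x}(\nu_x)-\nu_x$. For the first discovered parent $X$ of $x$, set $\lambda_x=(1-f_{X,x})/g_{X,x}$.

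> **Algorithm 2** EXTEND($Q$)
> 1. Compute $p$ and the $\psi_a$ (Eq. 1).
> 2. Find the tangled variables and their $y_x$ (Lemma 2), and apply Eq. 5.
> 3. For the loose variables, apply Eq. 6 and rules 1–3.
> 4. Return $p$ and the maps of Eq. 2 where $\gamma_x>0$, with the identity map elsewhere.

A singly coupled quartet lies among the children of only one latent variable, so step 2 of LEARN creates each discoverable variable exactly once.

## 3 Sample complexity analysis

For $\kappa\le1/2$, call a network of $\lambda$-gates *$\kappa$-regular* if

$$\kappa\le p_U\le1-\kappa,\qquad g_{U,x},f_{U,x}\ge\kappa\ \text{ on edges},\qquad |\lambda_x|\le1/\kappa,\qquad \mathbb EF_x\ge\kappa .$$

Every network of $\lambda$-gates is $\kappa$-regular for some $\kappa$. The last condition plays the role of the usual lower bound on the probability that a symptom is off. We do not require $\lambda_x$ to be bounded away from zero.

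**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\zeta,\epsilon,\delta\in(0,1)$, and suppose that a network of $\lambda$-gates is $\kappa$-regular, $\zeta$-rank-testable and quartet-learnable at depth $D$. Given $\kappa$, $\zeta$ and*

$$N\ \ge\ \kappa^{-C(D+1)}\Big(\frac1{\zeta^2}+\frac1{\epsilon^2}\Big)\ln\frac{2m}{\delta}$$

*samples, with probability at least $1-\delta$ LEARN runs in time polynomial in $m$ and $N$ and returns the exact graph, up to renaming the latent variables. It also returns, within $\epsilon$, all priors, baselines and effects, and $\lambda_x$ for every $x$ with at least two parents.*

As in the noisy-or bound of Jernite *et al.*, the number of samples is logarithmic in $m$ and exponential in the depth. Our bound needs no width parameter and allows priors above $1/2$. We have not computed $C$. Section E gives the thresholded tests and shows that one round multiplies the error by at most a power of $1/\kappa$.

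## 4 Examples

We report no experiments. The following are consequences of the results above.

**Misreported symptoms.** Take a noisy-or network with leak probabilities $\nu^\circ_x$. Suppose that, independently for each symptom, $x$ is recorded with probability $s_x$ when present and $r_x<s_x$ when absent. The recorded variable has gate

$$s_x-(s_x-r_x)(1-\nu^\circ_x)\prod_{U\in J}f_{U,x}.$$

This is a $\lambda$-gate with $1/\lambda_x=(s_x-r_x)(1-\nu_x^\circ)$ and $s_x=\nu_x+1/\lambda_x$.

**Corollary 1.** *Consider a quartet-learnable, $\zeta$-rank-testable noisy-or network with priors in $[p_{min},1-p_{min}]$, failure probabilities in $[f_{min},f_{max}]\subset(0,1)$, and $P(x=0)\ge n_{min}>0$. Let its symptoms be misreported at unknown rates with $s_x-r_x\ge\sigma>0$. Then Theorem 2 applies to the records, with $\kappa=\min\{p_{min},f_{min},\sigma n_{min}(1-f_{max})\}$ and with $\zeta\sigma^4/4$ in place of $\zeta$. It recovers the graph and the priors, together with the failure probabilities and the false-negative rate $1-s_x$ of every symptom with at least two parents.*

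Regularity follows from the formulas above. For rank-testability, misreporting multiplies each mode of the moment tensor by $\begin{pmatrix}1&0\\ r_x&s_x-r_x\end{pmatrix}$, whose singular values are at least $\sigma/\sqrt2$. A symptom with one parent affects the data only through two numbers, so its false-negative rate cannot in general be separated from its other parameters.

**The CPMI test under misreporting.** Let $X\to a,b$ and $Y\to a,x$, with failure probability $f\in(0,1)$ and no leaks, and let $a$ be recorded with probability $s<1$ when present. With $w=\mathbb Ef^Y$,

$$\frac{P(a=b=0)}{P(a=0)P(b=0)}=1+\frac{sw\,\mathrm{Var}(f^X)}{(1-s+sw\,\mathbb Ef^X)\,\mathbb Ef^X}.$$

This is strictly increasing in $w$, and conditioning on $x=0$ increases $w$. By continuity, conditioning still raises the ratio after we add a sufficiently weak edge $X\to x$. The CPMI test declares an edge only when the ratio falls, so it misses this edge even with infinite data.

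**aQMR-DT.** Jernite *et al.* report that, with perfect quartet tests, 566 of the 570 diseases of this network are discovered. That count depends only on the graph. With exact moments, perfect rank tests and nonzero failure probabilities, Lemma 3 recovers the same diseases and all their edges under unknown misreporting.

**In-degree two.** Every monotone gate with two parents is a $\lambda$-gate, since we can solve $\theta(\{X,Y\})=\nu+g_X+g_Y-\lambda g_Xg_Y$ for $\lambda$. For networks of in-degree two, Theorem 2 therefore covers all monotone tables.

## 5 Conclusion

Quartet-learnable networks can be learned for every monotone gate that admits subtraction, without knowing which gates are present. The fourth child, introduced to certify a latent variable, also supplies the equations that calibrate the other observed variables. Arbitrary monotone gates cannot be handled on the same graphs. We leave open whether particular non-subtractable families, such as logistic gates, can be learned on them by another method.

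---

# Supplementary Material

## A Subtractable gates

**Proof of Theorem 1.** For a $\lambda$-gate, $P(x=1)=(1-p_X)\mu_x(0)+p_XA_{X,x}(\mu_x(0))$ is a strictly increasing function of $\mu_x(0)$. Its inverse serves as $\Phi$.

Conversely, let $\theta$ be monotone and subtractable. We may assume that it has at least two parents. Fix a parent $X$, let $q$ be the vector of the other priors, and put $h_i(q)=P(x=1\mid X=i)$ and $h=(1-p_X)h_0+p_Xh_1$. Each of these functions is affine and strictly increasing in each coordinate of $q$.

Varying one coordinate in $h_0=\Phi(h)$ shows that $\Phi$ is affine, with positive slope, near every point in the range of $h$. This range is an interval, so $\Phi$ is affine on it. Therefore $h_1=A_X(h_0)$ for an affine map $A_X$, whose slope $f_X$ is positive because $h_0$ and $h_1$ both increase. Letting $q$ tend to the vertices of the cube gives

$$\theta(J\cup\{X\})=A_X(\theta(J))\qquad(X\notin J).$$

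Put $\nu=\theta(\emptyset)$ and $g_X=A_X(\nu)-\nu>0$. Computing $\theta(\{X,Y\})$ in both orders gives $g_X+f_Xg_Y=g_Y+f_Yg_X$. Hence $(1-f_X)/g_X$ is the same number $\lambda$ for all parents. The $A_X$ are then the maps of a $\lambda$-gate, and together with $\nu$ they determine $\theta$. $\square$

## B Rank testability

Consider a candidate that is not singly coupled. It has a split $\{a,b\},\{c,d\}$ with distinct latent variables $U\to a,b$ and $V\to c,d$. Otherwise, in every split the two pairs would have the same unique common parent, and that parent would singly couple the quartet.

Set all effects except these four to zero. The unfolding $(a,c\mid b,d)$ becomes a Kronecker product of two matrices with determinants $C_{ab}\neq0$ and $C_{cd}\ne0$. So the determinant of this unfolding is a nonzero polynomial in the priors and effects, and it vanishes only on a null set. There are finitely many quartets and networks $\mathcal G_r$, which proves the claim of Section 2.2. This follows the genericity argument of Jernite *et al.*

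## C The tilted quartet test

**Proof of Lemma 2.** Write $y=y_x$ and $\gamma=\gamma_x$, and put

$$e_a=\Delta_{a,x}/I_a,\qquad \bar e_a=f_{X,a}e_a,\qquad \beta_a=1+y(\bar e_a-e_a)=I'_a/I_a .$$

These numbers satisfy

$$p,\ p+\gamma y\in(0,1),\qquad \beta_a>0,\qquad \begin{cases}e_a,\bar e_a>0&\text{if $a$ is linked to $x$,}\\ e_a=\bar e_a=0&\text{otherwise.}\end{cases} \tag{7}$$

**A normal form.** Let $\mathcal A$ be the four-dimensional algebra of pairs $h=(h_0,h_1)$ of polynomials in $z$ of degree at most one, multiplied componentwise under the rule $z^2=yz$. For $t\in\{0,y\}$, the maps $h\mapsto h_i(t)$ are multiplicative. Call $h$ *positive* if both components are positive at $0$ and at $y$. Positive elements are invertible, and their products and inverses are positive. Define

$$\mathrm{ev}_t(h)=h_0(t)+h_1(t),\qquad \pi=(1-p-\gamma z,\ p+\gamma z),\qquad \alpha_a=(e_az,\ 1+\bar e_az).$$

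Then $\pi$ is positive and

$$T(t)_S=\mathrm{ev}_t\Big(\pi\prod_{a\in S}\alpha_a\Big). \tag{8}$$

Indeed, both sides are affine in $t$, and by Eqs. 3 and 4 they agree at $t=0$ and $t=y$. The case $y=0$ follows by continuity in $\lambda_x$. From here on we use only Eqs. 7 and 8. They give $K_{ab}(y)=p'(1-p')\beta_a\beta_b>0$, where $p'=p+\gamma y$.

**Factoring the minors.** In the basis $(1,0),(z,0),(0,1),(0,z)$, the form $(h,h')\mapsto\mathrm{ev}_t(\pi hh')$ has Gram matrix $\Sigma=\mathrm{diag}(\Sigma_0,\Sigma_1)$. The block $\Sigma_i$ is the product of $\begin{pmatrix}1&t\\ t&yt\end{pmatrix}$ with the matrix of multiplication by $\pi_i$. So its top left entry is $\pi_i(t)$, and

$$\det\Sigma_i=n_i\,t(y-t),\qquad n_i=\pi_i(0)\pi_i(y)>0 .$$

Let $L_{ab}$ have columns $1,\alpha_a,\alpha_b,\alpha_a\alpha_b$. The unfolding $(a,b\mid c,d)$ is $L_{ab}^T\Sigma L_{cd}$. Its $3\times3$ minors are, up to sign, the entries of its adjugate

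$$t(y-t)\ \mathrm{adj}(L_{cd})\,W\,\mathrm{adj}(L_{ab})^T,\qquad W=\mathrm{diag}(n_1\,\mathrm{adj}\,\Sigma_0,\ n_0\,\mathrm{adj}\,\Sigma_1). \tag{9}$$

This defines the $\ell_j$. They are affine in $t$ and polynomial in the other parameters.

The matrix $W$ is symmetric and nonzero, and

$$k\ne0\ \text{ and }\ k^TL_{cd}=0\quad\Longrightarrow\quad Wk\ne0. \tag{10}$$

For $t\notin\{0,y\}$, this holds because $W$ is invertible. For $t\in\{0,y\}$, we have $\Sigma_i=\pi_i(t)(1,t)^T(1,t)$, so the kernel of $W$ consists of the functionals $h\mapsto c_0h_0(t)+c_1h_1(t)$. No nonzero functional of this kind kills both $1$ and $\alpha_c$, because the two components of $\alpha_c$ differ at $t$ by $1$ or by $\beta_c$.

**The rank of $L_{ab}$.** Its columns span the same space as $1$, $\alpha_a$ and the two elements

$$\begin{aligned}\alpha_a(1-\alpha_b)&=\big(e_a(1-ye_b)z,\ -\bar e_b(1+y\bar e_a)z\big),\\ \alpha_b(1-\alpha_a)&=\big(e_b(1-ye_a)z,\ -\bar e_a(1+y\bar e_b)z\big).\end{aligned} \tag{11}$$

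The elements $1$ and $\alpha_a$ are independent modulo multiples of $z$. So the rank of $L_{ab}$ is two plus the rank of the $2\times2$ coefficient matrix in Eq. 11. That matrix has determinant

$$\beta_a\beta_b(\chi_b-\chi_a),\qquad\text{where }\chi_a=e_a\bar e_a/\beta_a .$$

If neither $a$ nor $b$ is linked, the matrix is zero. If exactly one is linked, it is invertible. If both are linked, its first column is positive when $y\le0$ and its second column is negative when $y\ge0$. Hence $L_{ab}$ has rank 2 if neither is linked, rank 4 if $\chi_a\ne\chi_b$, and rank 3 otherwise.

If $x$ is loose, every split has a side of rank 2, so all the minors vanish. Now let $x$ be tangled, and fix $t$ with all $K_{ab}(t)>0$. We must show that some $\ell_j(t)\ne0$.

**Case 1: the $\chi_a$ are not all equal.** At least two members are linked, so we can label the quartet with $\chi_a\ne\chi_b$ and $c$ linked. Then $L_{ab}$ is invertible and $L_{cd}$ has rank at least 3. If $L_{cd}$ is invertible, then $\mathrm{adj}(L_{cd})W\ne0$ because $W\ne0$. Otherwise $\mathrm{adj}(L_{cd})=vk^T$ with $v,k\ne0$ and $k^TL_{cd}=0$, and Eq. 10 gives the same conclusion. By Eq. 9, some $\ell_j(t)\ne0$.

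**Case 2: the $\chi_a$ are all equal.** All four members are then linked. We first reduce to a symmetric tensor. Put $\alpha=\alpha_a$. For each $b\in Q$, the two elements in Eq. 11 are proportional and have a nonzero coefficient of the same sign. So $\alpha_b(1-\alpha)=\rho_b\,\alpha(1-\alpha_b)$ for some $\rho_b>0$. With $u_b=1+(\rho_b-1)\alpha$, this says

$$u_b\alpha_b=\rho_b\alpha,\qquad u_b(1-\alpha_b)=1-\alpha .$$

The element $u_b$ is positive. At $z=0$ its values are $1$ and $\rho_b$. At $z=y>0$ use the first identity, since $\alpha$ and $\alpha_b$ have positive values there. At $z=y<0$ use the second, since $1-\alpha$ and $1-\alpha_b$ do.

Put $\tilde\pi=\pi/\prod_{b\in Q}u_b$, which is positive, and $\tilde T(t)_S=\mathrm{ev}_t(\tilde\pi\alpha^{|S|})$. Then

$$T(t)_S=\mathrm{ev}_t\Big(\tilde\pi\prod_{b\in S}\rho_b\alpha\prod_{b\notin S}u_b\Big). \tag{12}$$

So $T$ arises from $\tilde T$ by the change of basis $(1,\alpha)\mapsto(u_b,\rho_b\alpha)$ in mode $b$. This change has determinant $\rho_b$ and does not depend on $t$. Consequently, the $\ell_j$ all vanish at $t$ if and only if their counterparts for $\tilde T$ do.

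Eqs. 9 and 10 apply to $\tilde T$, with matrices $\tilde\Sigma,\tilde W$ built from $\tilde\pi$. Both sides of the unfolding now have the same matrix $L$, of rank 3, with columns $1,\alpha,\alpha,\alpha^2$. Write $\mathrm{adj}(L)=vk^T$.

*Suppose that $t(y-t)\ge0$.* Then $t$ lies between $0$ and $y$, so each $\tilde\Sigma_i$ has a positive top left entry and a nonnegative determinant. Hence $\tilde W$ is positive semidefinite, and Eq. 10 gives $k^T\tilde Wk>0$. Thus $\mathrm{adj}(L)\tilde W\mathrm{adj}(L)^T=(k^T\tilde Wk)\,vv^T\ne0$, as required.

*Suppose that $t(y-t)<0$,* and assume that all $\ell_j(t)=0$. Both blocks have negative determinant, so $\tilde\Sigma$ has signature $(2,2)$. Its restriction $q$ to the hyperplane spanned by $1,\alpha,\alpha^2$ is therefore indefinite. The vanishing of the minors says that $q$ has rank at most two. So

$$q(h,h')=\phi_1(h)\phi_1(h')-\phi_2(h)\phi_2(h')$$

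for two linear functionals $\phi_1,\phi_2$. Put $w_b=\phi_1(u_b)\phi_2(u_b\alpha)-\phi_2(u_b)\phi_1(u_b\alpha)$. Since $K_{ab}=T_\emptyset T_{ab}-T_aT_b$, Eq. 12 gives

$$K_{ab}(t)=\rho_a\rho_b\det\big[q(u_c\alpha^i,u_d\alpha^j)\big]_{i,j\in\{0,1\}}=-\rho_a\rho_b\,w_cw_d .$$

Therefore $K_{ab}K_{ac}K_{ad}=-\rho_a^3\rho_b\rho_c\rho_d\,(w_bw_cw_d)^2\le0$, contradicting the choice of $t$. $\square$

## D Non-identifiability for arbitrary monotone gates

**Proof of Proposition 1.** Let the observed variables be the 16 points of the affine plane over $\mathbb F_4$, and the latent variables its 20 lines, each a parent of its four points. Two lines share at most one point, so every line singly couples its children, whatever the parents of $x$.

The gate $\theta$ of $x$ enters the observed distribution only through the linear map

$$\Lambda\theta=\Big(\mathbb E\big[\theta\textstyle\prod_{a\in S}\theta_a\big]\Big)_{S}\in\mathbb R^{2^{16}},$$

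where $S$ ranges over sets of points. Let $\mathcal V$ be the space of real functions of $J$ that ignore $X$. We claim that $\Lambda$ maps $\mathcal V$ onto $\mathbb R^{2^{16}}$ for almost all parameters.

Each point lies on at least four lines other than $X$, and each line has four points. By Hall's theorem, the points can be matched to distinct lines other than $X$. Set all failure probabilities outside the matching to $1$. On functions of the matched lines, $\Lambda$ is then a Kronecker product of 16 invertible $2\times2$ matrices. So some maximal minor of $\Lambda|_{\mathcal V}$ is a nonzero polynomial, which proves the claim.

Let $\Lambda^+$ be a right inverse with values in $\mathcal V$. Put $\theta_0(J)=\theta(J\setminus\{X\})$ and

$$\theta'=\theta_0+\Lambda^+\Lambda(\theta-\theta_0).$$

Then $\Lambda\theta'=\Lambda\theta$, and $\theta\mapsto\theta'$ is a linear projection onto $\mathcal V$. It fixes $\theta^*(J)=\frac14+\frac1{40}|J\setminus\{X\}|$. For $\theta$ near $\theta^*$, the function $\theta'$ therefore takes values in $(0,1)$ and is strictly increasing in the other 19 latent variables. Every neighborhood of $\theta^*$ contains a nonempty open set of gates that are strictly increasing in all 20.

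The argument of Section B also applies when the gate of $x$ is a free table. By Fubini's theorem, for almost all noisy-or parameters, almost every $\theta$ and almost every element of $\mathcal V$ give rank-testable networks. Preimages of null sets under a linear surjection are null, which proves the last assertion. $\square$

## E Sample complexity analysis

Call a quantity *bounded* if its absolute value is at most $\kappa^{-C}$, and *large* if it is at least $\kappa^{C}$. Here $C$ denotes an absolute constant that may change between uses. We use Harris's (1960) inequality: two functions of independent variables that are both nondecreasing, or both nonincreasing, have nonnegative covariance.

### E.1 Preliminary results

The factors of $F_x$ are either all at most $1$ or all at least $1$. So every partial product has mean at least $\kappa$, and deleting latent variables preserves $\kappa$-regularity. Moreover,

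$$F_x=1-\lambda_x(\theta_x-\nu_x)\le1+1/\kappa,\qquad |y_x|\le\kappa^{-2}.$$

**Lemma 4.** *In a $\kappa$-regular network:*

1. *Every observed variable has at most $\kappa^{-3}$ parents.*
2. *For a child $v$ of $X$, the quantities $p$, $1-p$ and $I_v$ are large, and remain large after tilting by any $x\neq v$.*
3. *For $u\ne v$, $\mathrm{Cov}(u,v)$ is large if they share a parent and zero otherwise. The same holds for $\Gamma_0(u,v)$ and parents other than $X$.*

**Proof.** Introducing the parents of $x$ one at a time increases its mean by $p_Ug_{U,x}$ times the mean of a partial product of $F_x$. Each increase is at least $\kappa^3$, which proves part 1.

Similarly, $I_v=g_{X,v}\,\mathbb EF_v(J\setminus\{X\})\ge\kappa^2$. Consider this last mean after tilting. If $\lambda_v\le0$, it is at least $1$. If $\lambda_v>0$ and $\lambda_x\ge0$, tilting does not decrease it, by Harris's inequality. If $\lambda_x<0$, the weight $F_x/\mathbb EF_x$ is at least $1/(1+1/\kappa)$ everywhere. In each case the mean stays large. Eq. 3 handles the prior, proving part 2.

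Variables with no shared parent are independent. If $u$ and $v$ share a parent $Y$, conditioning on $Y$ and applying Harris's inequality gives $\mathrm{Cov}(u,v)\ge p_Y(1-p_Y)\kappa^4$. For $\Gamma_0$, apply this after deleting $X$. $\square$

For $\tau\in(0,1/2]$, let $\Omega_\tau$ be the set of tuples $(t,y,p,\gamma,(e_a,\bar e_a)_{a\in Q})$ satisfying the following conditions:

- All coordinates have absolute value at most $1/\tau$.
- Both $p$ and $p+\gamma y$ lie in $[\tau,1-\tau]$.
- All $\beta_a$ and all $K_{ab}(t)$ are at least $\tau$.
- Each pair $(e_a,\bar e_a)$ is zero or has both entries at least $\tau$, and at least two pairs are nonzero.

**Lemma 5.** *There is an absolute constant $C$ such that $\max_j|\ell_j(t)|\ge\tau^C$ on $\Omega_\tau$.*

**Proof.** Let $\omega(\tau)$ be the minimum of $\min(1,\max_j|\ell_j(t)|)$ over the compact set $\Omega_\tau$, with $\omega(\tau)=1$ if the set is empty. Section C used only Eqs. 7 and 8, so $\omega(\tau)>0$. The function $\omega$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem.

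A semialgebraic function on a half-line $(c,\infty)$ is eventually bounded by a power of its argument (Bochnak *et al.*, 1998, Proposition 2.6.1). Applying this to $s\mapsto1/\omega(1/s)$ gives the bound for small $\tau$. By monotonicity, increasing $C$ extends it to all $\tau\le1/2$. $\square$

### E.2 Error in one round

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Suppose that the moments of $\mathcal G_r$ of order at most five are known within $\eta$, where $1/N\le\eta\le\kappa^{C_0}\zeta$. Then the round makes every decision correctly. It computes the new priors and maps, and the moments of $\mathcal G_{r+1}$, within $\kappa^{-C_0}\eta$.*

**Proof.** Call an estimate *accurate* if its error is at most $\kappa^{-C}\eta$. A fixed formula made of arithmetic operations and square roots takes accurate estimates of bounded inputs to accurate outputs, provided that its denominators and radicands are large. An accurately estimated quantity that is either zero or large can be tested by thresholding at half its lower bound. These facts are applied in sequence only a constant number of times, so one choice of $C_0$ suffices.

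*Quartets.* By Lemma 4, candidates are recognized correctly. The singular values of an unfolding change by at most $4\eta<\zeta/2$, so the rank test is correct. Eq. 1 is accurate by Lemma 4. Hence so are the coefficients of the $K_{ab}$ and the $R_j$, where we discard the constant term of each estimated minor before dividing by $t$.

*The tilted test.* By Lemma 4, we can fix $\tau=\kappa^{C}$ so that every tangled $x$ has all $K_{ab}(y_x)\ge3\tau$, and so that its parameters lie in $\Omega_\tau$ whenever $|t|\le\kappa^{-2}$ and all $K_{ab}(t)\ge\tau$. The derivative of $R_j$ at $y_x$ is $-\ell_j(y_x)$. By Lemma 5, some coefficient of some $R_j$ is therefore large in absolute value. For loose $x$ all coefficients are zero, so tangled variables are recognized correctly.

To estimate $y_x$, take a grid of spacing at most $1/N$ in $[-\kappa^{-2},\kappa^{-2}]$. Among the grid points where all estimated $K_{ab}$ are at least $2\tau$, choose the point $\hat y$ that minimizes the estimate of $\max_j|R_j|$. The point nearest to $y_x$ is eligible and has value at most $\kappa^{-C}\eta$. Therefore

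$$|\hat y-y_x|\,\max_j|\ell_j(\hat y)|=\max_j|R_j(\hat y)|\le\kappa^{-C}\eta .$$

All true $K_{ab}(\hat y)$ are at least $\tau$, so Lemma 5 shows that $\hat y$ is accurate.

*Extending.* We evaluate $\nabla$ by linearity, starting from $\nabla\mathbb E_t[h]=\mathrm{Cov}(x,h)$ and using

$$\nabla(\phi\phi^*)=\phi(y_x)\nabla\phi^*+\phi^*(0)\nabla\phi,\qquad \nabla\frac1\phi=\frac{-\nabla\phi}{\phi(0)\phi(y_x)},\qquad \nabla\sqrt\phi=\frac{\nabla\phi}{\sqrt{\phi(0)}+\sqrt{\phi(y_x)}} .$$

This turns each use of $\nabla$ into a fixed formula in $y_x$ and the moments. Its denominators and radicands come from Eqs. 1, 2 and 6 in the original and tilted networks, so they are large by Lemma 4.

The remaining tests concern $\gamma_x$, $\Delta_{v,x}$, $\Gamma_0$ and the last term of Eq. 6. Each of these is zero or large. The denominators and radicands in Eq. 5 and rules 1 and 2 are large as well. So all children are found, and the maps $A_{X,x}$ are accurate.

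*Subtracting off.* Let $|S|\le5$. By Lemma 4, the matrix $B$ of Lemma 1 has $k\le5\kappa^{-3}$ factors other than the identity, and the identity factors are known exactly. The composition of the maps $A_{U,x}$ over $U\in J$ has slope $F_x(J)$ and sends $\nu_x$ to $\theta_x(J)$, so its matrix is bounded. Every partial product of $B$ is an average of tensor products of such compositions, so its norm is at most a bounded number $Z\ge1$. If each factor has error at most $\eta'$ in norm, expanding the product bounds the error in $B$ by

$$Z\big((1+Z\eta')^k-1\big)\le2kZ^2\eta'\qquad\text{when }kZ\eta'\le1 .$$

Thus $B$ is accurate. It is triangular, of size at most 32, with diagonal entries $\mathbb E\prod_{x\in S'}F_x(J\cap\mathcal L)$ for $S'\subseteq S$. Dropping the factors with $\lambda_x\le0$ and applying Harris's inequality to the rest shows that these entries are at least $\kappa^5$. Hence $B^{-1}M_S$ is accurate. $\square$

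### E.3 Proof of Theorem 2

There are at most $(2m)^5$ moments of order at most five. By Hoeffding's inequality, with probability at least $1-\delta$ all are estimated within $\eta_0=\sqrt{3\ln(2m/\delta)/N}$, and $\eta_0\ge1/N$.

Every latent variable has at least four children, so Lemma 3 applies in each round. By Lemma 6 and induction, the moments of $\mathcal G_r$ are known within $\kappa^{-C_0r}\eta_0$. When the constant in the theorem is large enough, the hypothesis of Lemma 6 holds for all $r\le D+1$. The algorithm therefore finds the exact graph and stops at $\mathcal G_{D+1}$, which has no candidates.

The means in $\mathcal G_{D+1}$ are the baselines $\nu_x$. In whichever round $X$ is found, $g_{X,x}=A_{X,x}(\nu_x)-\nu_x$. When the first parent of $x$ is found, none of its parents has been deleted, so the slope obtained in that round is $1-\lambda_xg_{X,x}$ for the original $\lambda_x$. Since $g_{X,x}\ge\kappa$, every output has error at most $\kappa^{-O(D+1)}\eta_0\le\epsilon$.

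Each latent variable is found from a different quartet, so there are at most $m^4$ of them. Each requires a polynomial number of fixed formulas and grid evaluations, which gives the running time. $\square$
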